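# Semidefinite Relaxations of Polynomial Semidefinite Programs with $n$ Complicating Variables: The Worst-Case Size Exponent Is $n/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many polynomial SDPs (semidefinite programs), including those with a BMI (bilinear matrix inequality) constraint, become standard SDPs once a few complicating variables are fixed. We ask how large an SDP relaxation must be to have error at most $\epsilon$ for all normalized linear objective functions. The relaxation may be of any kind, and its size is the number of its variables plus the order of its matrix. For every $n\ge1$, we prove that the worst-case exponent of $1/\epsilon$ is exactly $n/2$, in the following sense. Every problem with $n$ complicating variables and a compact feasible region has a relaxation of size $O(\epsilon^{-n/2})$, without any constraint qualification. For every $\eta>0$, there is a fixed BMI with $n$ complicating variables, whose other dimensions depend on $n$ and $\eta$, that requires size $\Omega(\epsilon^{-n/2+\eta})$. For $n\le2$, the lower bound holds for the order of the matrix alone. It follows that, among problems with compact feasible regions, each additional complicating variable strictly enlarges the class of convex hulls that can be represented.

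**Key words.** Polynomial Semidefinite Program, Bilinear Matrix Inequality, Complicating Variable, Semidefinite Program Relaxation, Sum of Squares, Extension Complexity, Global Optimization.

## 1 Introduction

We consider polynomial SDPs with a constraint $A(x,y)\succeq O$, where the symmetric matrix $A(x,y)$ is polynomial in $x\in\mathbb R^n$ and affine in $y\in\mathbb R^\ell$. The components of $x$ are called *complicating variables*, because fixing them leaves an LMI (linear matrix inequality). Every polynomial SDP has this form for some $n$. For many BMIs of control theory, $n$ is much smaller than $\ell$, and global optimization methods are designed to exploit this; see [11, 24].

Kojima [18] constructed convergent SOS (sum of squares) relaxations of polynomial SDPs; see also [16, 23]. His construction linearizes the valid constraint $(hh^T)\otimes A\succeq O$, where $h$ is a vector of polynomials that may be chosen freely. He named BMIs as the key application and the size of the resulting SDPs as the main obstacle. This raises the question of how small a relaxation of given accuracy can be, with the best choice of $h$ or with an entirely different construction.

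This paper determines the worst-case exponent in that question for every number of complicating variables. Let the size of an SDP be the number of its variables plus the order of its matrix. We require one SDP feasible region to give error at most $\epsilon$ for all normalized linear objective functions.

- Every problem with $n$ complicating variables and a compact feasible region has such a relaxation of size $O(\epsilon^{-n/2})$ (Theorem 3.2).
- For every $n\ge1$ and $\eta>0$, some fixed BMI with $n$ complicating variables requires size $\Omega(\epsilon^{-n/2+\eta})$ (Theorem 5.3 and Corollary 5.4). Its feasible region is compact, and it is strictly feasible for each $x$ in the unit ball. Its remaining dimensions grow as $\eta\to0$.
- For every $n\ge1$, the convex hull of some such region cannot be represented by any compact problem with $n-1$ complicating variables, however many other variables are added (Corollary 5.5).

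Two lines of earlier work are related. The first bounds the error of particular hierarchies. For matrix inequalities, Huang [17] proved a polynomial rate. For scalar inequalities, the worst-case error at level $p$ is now known to be of order $(\log p)^4/p^2$ [4, 26], and the order $p^{-4}$ under the linear independence constraint qualification is announced in [4]. The resulting size exponents grow with the total number $n+\ell$ of variables. These results also leave open whether other relaxations do much better. Auxiliary variables can help enormously: they reduce the size of polyhedral approximations of a ball to $O(\log(1/\epsilon))$ [2].

The second line gives lower bounds for arbitrary SDP formulations. Scheiderer [22] showed that some convex semialgebraic sets have no exact SDP representation, and Fawzi [10] showed this for separable states. Lee, Raghavendra and Steurer [19] proved size bounds that grow with the number of variables; see [13, 27] for recent developments. In this paper the problem is fixed, $\epsilon$ tends to zero, and the upper and lower exponents agree for each $n$, starting with $n=1$. The case $n=1$ of Corollary 5.5 gives a compact convex semialgebraic set with no exact SDP representation, as in [22]. The corollary makes this the first step of an infinite strict hierarchy.

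The lower bound uses a quartic polynomial that is a sum of squares for each value of a parameter $z$, but only with a weight of order $\delta^2/(|z|^2+\delta^2)$ on certain squares. We hide its variables in a larger set of variables. We then show that every accurate relaxation of moderate order must contain this narrow peak, up to constant factors, in the linear span of its variables. There are about $\delta^{-n}$ independent peaks, and $\delta$ can be taken close to $\sqrt\epsilon$. Comparing an arbitrary relaxation with sums of squares after a random restriction is an idea of [19], and using a local obstruction at a movable position is an idea of [22]. The main new step is the recovery of the peak in Lemma 4.1, whose constants do not depend on the order of the matrices.

Section 2 defines the relaxations and derives a factorization from them. Section 3 proves the upper bound. Section 4 introduces the parametric sum of squares and recovers its peak from polynomial matrices. Section 5 constructs the BMI and proves the lower bound. Section 6 discusses what remains open.

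## 2 Complicating variables and SDP relaxations

### 2.1 Symbols and notation

We write $\mathcal S^k_+$ for the cone of $k\times k$ real positive semidefinite matrices, and $X\bullet Y=\operatorname{tr}(X^TY)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We identify $\mathbb C$ with $\mathbb R^2$, and polynomials on $\mathbb C$ are always polynomials in the two real coordinates. The Fourier transform is $\hat\phi(\xi)=\int\phi(t)e^{-2\pi i\xi^Tt}dt$. We put $J=[0,1]$.

Let $B$ be the closed unit ball of $\mathbb R^n$, and let $A_0(x),\dots,A_\ell(x)$ be symmetric polynomial matrices of equal order. Our problem is

$$P_0:\quad\text{minimize } g^T(x,y)\quad\text{subject to }\ A(x,y)=A_0(x)+\sum_{i=1}^\ell y_iA_i(x)\succeq O,\quad x\in B.$$

Its feasible region $C$ is assumed to be nonempty and compact. The constraint is a BMI if every $A_i(x)$ is affine. Objective functions that have bounded degree in $x$ and are affine in $y$ are covered as well: add variables equal to the monomials $x^\alpha$ and $x^\alpha y_i$. This does not change $n$.

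We use two standard facts.

**(F1)** Suppose a polynomial in $\lambda$ of degree at most $d$, with coefficients in a normed space, has norm at most $M$ on $[-h,h]$. Then its $j$th coefficient has norm at most $c_dMh^{-j}$, where $c_d$ depends only on $d$. This follows from Lagrange interpolation.

**(F2)** A symmetric polynomial matrix in one variable that has degree at most $2d$ and is positive semidefinite on $\mathbb R$ equals $Q(\lambda)^TQ(\lambda)$, where $Q$ is a real rectangular polynomial matrix of degree at most $d$; see [6].

### 2.2 SDP relaxations and their factorizations

An *$\epsilon$-relaxation* of $C$ is a set

$$R=\{\pi(v): v\in\mathbb R^N,\ D(v)\succeq O\}$$

that contains $C$ and all of whose points are within distance $\epsilon$ of $\operatorname{conv}C$. Here $\pi$ is an affine map, and $D(v)$ is a symmetric matrix of order $k\ge1$ that is affine in $v$. We call $N$ the *number of variables*, $k$ the *order*, and $N+k$ the *size*. Several LMIs are regarded as one block diagonal LMI.

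By separation, the distance condition says that for every unit vector $g$, minimizing over $R$ underestimates the optimal value of $P_0$ by at most $\epsilon$. The linearizations of [18] define sets $R\supset C$ of the above form, whatever the vector $h$ or the monomial supports.

The next lemma is a version of the factorization theorem of [14, 25], with a rescaling in the spirit of [5].

**Lemma 2.1.** *Suppose that $C$ has an $\epsilon$-relaxation with $N$ variables and order $k$, where $0<\epsilon\le1$. For $\omega>0$, let $\mathcal L_\omega$ be the set of affine functions $l$ with $0\le l\le\omega$ on $C$ and $|\nabla l|\le\omega$. Then there are $k'\le k+1$ and Borel maps $Y:C\to\mathcal S_+^{k'}$ and $Z:\mathcal L_\omega\to\mathcal S^{k'}_+$ such that*

$$Z(l)\bullet Y(P)=l(P)+\omega\epsilon,\qquad \operatorname{tr}Y(P)\le k+1,\qquad\operatorname{tr}Z(l)\le2\omega .$$

*The values of $Y$ span a linear space of dimension at most $N+1$.*

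*Proof:* Let $v^\circ$ be a relative interior point of $S=\{v:D(v)\succeq O\}$. The kernel of $D(v^\circ)$ is contained in that of $D(v)$ for every $v\in S$, and hence for every $v$ in the affine hull of $S$. Let $D'$ be the compression of $D$ to the range of $D(v^\circ)$. It describes $S$ within this affine hull and is positive definite at $v^\circ$.

For $l\in\mathcal L_\omega$, the affine function $l(\pi(v))+\omega\epsilon$ is nonnegative on $S$. By strong duality, it equals $Z(l)\bullet\operatorname{diag}(D'(v),1)$ on $S$ for some $Z(l)\succeq O$. For $P\in C$, choose $v\in S$ with $\pi(v)=P$, and put $Y(P)=\operatorname{diag}(D'(v),1)$. Both choices can be made semialgebraically, so the maps are Borel. The values of $Y$ span a space of dimension at most $N+1$.

It remains to normalize. Compress all matrices to the sum of the ranges of the $Z(l)$. Some finite sum of the $Z(l)$ is now positive definite, so the $Y(P)$ are bounded. Next compress to the sum of the ranges of the $Y(P)$. Neither step changes the inner products.

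The closed convex hull of the $Y(P)$ now contains a positive definite matrix of maximum determinant. By a congruence on $Y$ and the inverse congruence on $Z$, we may assume that this matrix is $I$. First-order optimality gives $\operatorname{tr}(Y(P)-I)\le0$. Also $\operatorname{tr}Z(l)=Z(l)\bullet I\le2\omega$. All these operations are linear in $Y$, so the dimension bound is preserved. ∎

## 3 A sampling approach

A simple way to treat $P_0$ is to solve an SDP at each point of a uniform grid in $B$. Even when the sections

$$C_x=\{y:(x,y)\in C\}$$

depend on $x$ in a Lipschitz manner, the direct error estimate calls for about $\epsilon^{-n}$ points. In general the grid may miss the feasible region altogether. We show that $O(\epsilon^{-n/2})$ well chosen points always suffice.

The saving comes from second-order interpolation, as in Dudley's approximation of convex bodies [8]. To apply it to whole sections, we use the following consequence of the cellular Yomdin–Gromov lemma.

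**Theorem 3.1** (Binyamini and Novikov [3]). *Every bounded semialgebraic set in $\mathbb R^d$ is the union of the images of finitely many $C^2$ maps $\phi:I_1\times\dots\times I_d\to\mathbb R^d$ with the following properties. Each $I_i$ is $(0,1)$ or $\{0\}$. The derivatives of $\phi$ of order at most two are bounded. The $i$th component of $\phi$ depends only on the first $i$ arguments.*

**Theorem 3.2.** *Let $C$ be the compact feasible region of a problem $P_0$ with $n$ complicating variables. For $0<\epsilon\le1$, it has an $\epsilon$-relaxation of size $O(\epsilon^{-n/2})$ whose diagonal blocks have bounded order. The constants depend only on $A$.*

*Proof:* Apply Theorem 3.1 to $C$, placing the coordinates of $x$ first. After dropping the factors $\{0\}$, each map has the form

$$\phi(t,t')=(\phi_1(t),\phi_2(t,t')),\qquad t\in(0,1)^{n'},\quad n'\le n,$$

where $\phi_1$ gives $x$ and $\phi_2$ gives $y$. The map extends to the closure of its domain with a Lipschitz derivative. The extension has the same form, and takes values in $C$ because $C$ is closed.

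Take the grid of mesh $1/L$ in $[0,1]^{n'}$. Each $t$ is a convex combination $\sum_j\lambda_jt^j$ of the vertices of a grid cell. In the Taylor expansions about $t$, the linear terms cancel. Hence

$$\Big|\phi(t,t')-\sum_j\lambda_j\phi(t^j,t')\Big|=O(L^{-2})$$

uniformly in $t$ and $t'$. The $x$-component of $\phi(t^j,t')$ is $\phi_1(t^j)$, which does not depend on $t'$.

Choose $L=O(\epsilon^{-1/2})$ so that the error is at most $\epsilon$ for all the maps. Let $x^1,\dots,x^M$ be all the points $\phi_1(t^j)$, so that $M=O(\epsilon^{-n/2})$. Every point of $C$ is within distance $\epsilon$ of

$$R_0=\operatorname{conv}\bigcup_{j=1}^M\big(\{x^j\}\times C_{x^j}\big)\subset\operatorname{conv}C .$$

By the usual disjunctive formulation [1, 15], $R_0$ consists of the points $(\sum_j\lambda_jx^j,\sum_jy^j)$ with

$$\lambda_j\ge0,\qquad\sum_j\lambda_j=1,\qquad\lambda_jA_0(x^j)+\sum_{i=1}^\ell y_i^jA_i(x^j)\succeq O\quad(j=1,\dots,M).$$

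Here $\lambda_j=0$ forces $y^j=0$, since $C_{x^j}$ is nonempty and bounded. Adding a ball of radius $\epsilon$ to $R_0$ costs one more LMI of bounded order and gives the required relaxation. ∎

## 4 A sum of squares with a narrow peak

### 4.1 The parametric polynomial

For $z\in\mathbb C$ and $\delta>0$, put $\rho=(|z|^2+\delta^2)^{1/2}$. Define a polynomial in $\sigma=(a,b,c)\in\mathbb C^3=\mathbb R^6$ by

$$f_{z,\delta}(\sigma)=|a|^4+\rho^2(|b|^2+|c|^2)-2\operatorname{Re}(\bar bz)\,|a|^2-2\delta\operatorname{Re}(\bar ca^2).\tag{1}$$

It has degree two in $z$ and degree four in $\sigma$. For each fixed $z$ it is a sum of squares of real quadratic polynomials, because

$$f_{z,\delta}(\sigma)=\Big|\rho b-\frac z\rho|a|^2\Big|^2+\Big|\rho c-\frac\delta\rho a^2\Big|^2.\tag{2}$$

It also satisfies

$$f_{rz,r\delta}(r\sigma)=r^4f_{z,\delta}(\sigma)\qquad(r>0).\tag{3}$$

The term $|a|^4$ has two representations as a sum of squares, namely $(|a|^2)^2$ and $(\operatorname{Re}a^2)^2+(\operatorname{Im}a^2)^2$. Formula (2) uses the second one with weight $\delta^2/\rho^2$. As a function of $z$, this weight has a peak of height one and width $\delta$, although the coefficients of (1) are quadratic in $z$. The polynomial (1) was suggested by the quaternionic Cauchy–Schwarz form, which is nonnegative but not a sum of squares; see [12].

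### 4.2 Recovering the peak from polynomial matrices

Write $a=a_1+ia_2$. For a symmetric polynomial matrix $X(\sigma)$, let $X_{(j)}$ be the coefficient of the monomial $a_j^2$, and let $\bar X=\int_{|\sigma|\le2}X(\sigma)\,d\sigma$. When $\bar X$ is positive definite, we define

$$\Psi(X)=(X_{(1)}-X_{(2)})\,\bar X^{-1}(X_{(1)}-X_{(2)})\succeq O.$$

**Lemma 4.1.** *For every even $s\ge4$, there are $\kappa\in(0,1/8]$ and $\Lambda\ge1$ with the following property. Let $X(\sigma)$ and $Y(\tau)$ be symmetric polynomial matrices of equal order and of degree at most $s$. Suppose that they are positive semidefinite on $\mathbb R^6$ and that $\bar X$ is positive definite. Let $|z|\le2$ and $0<\delta\le1$, and suppose that*

$$|X(\sigma)\bullet Y(\tau)-f_{z,\delta}(\sigma-\tau)|\le\kappa\delta^2\qquad(|\sigma|,|\tau|\le2).\tag{4}$$

*Then $K=\Psi(X)\bullet Y(0)$ satisfies:*

*(a) $0\le K\le\Lambda\,\delta^2/(|z|^2+\delta^2)$;*

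*(b) $K\ge\kappa$ if $|z|\le\kappa\delta$.*

*Proof:* In this proof, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $s$. In particular, they do not depend on the order of the matrices or on $\kappa\le1$, which is chosen at the end.

Replacing $X$ by $\bar X^{-1/2}X\bar X^{-1/2}$ and $Y$ by $\bar X^{1/2}Y\bar X^{1/2}$ preserves (4) and $K$. We may therefore assume that $\bar X=I$. For each unit vector $v$, the polynomial $v^TX(\sigma)v$ is then nonnegative, has degree at most $s$, and has integral one over the ball $|\sigma|\le2$. Equivalence of norms on this space of scalar polynomials gives the first estimate below, and integrating (4) over $\sigma$ gives the second:

$$\|X(\sigma)\|\lesssim1,\qquad\operatorname{tr}Y(\tau)\lesssim1\qquad(|\sigma|,|\tau|\le2).\tag{5}$$

Consider the polynomial matrix $G(\sigma)=X(\sigma)Y(0)^{1/2}$. Since $X^2\preceq\|X\|X$, we have

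$$\|G(\sigma)\|_F^2=X(\sigma)^2\bullet Y(0)\lesssim f_{z,\delta}(\sigma)+\kappa\delta^2\qquad(|\sigma|\le2).\tag{6}$$

Put $G_j=X_{(j)}Y(0)^{1/2}$, so that $K=\|G_1-G_2\|_F^2$.

Let $H(b,c)$ be the part of $G(0,b,c)$ that is homogeneous of degree one. On the subspace $a=0$ we have $f_{z,\delta}=\rho^2(|b|^2+|c|^2)$. Thus (6) and (F1) give

$$\|H(b,c)\|_F\lesssim\rho\,|(b,c)|.\tag{7}$$

By (2), $f_{z,\delta}$ vanishes on the two curves

$$\sigma_1(\lambda)=\Big(\lambda,\frac{\lambda^2z}{\rho^2},\frac{\lambda^2\delta}{\rho^2}\Big),\qquad\sigma_2(\lambda)=\Big(i\lambda,\frac{\lambda^2z}{\rho^2},-\frac{\lambda^2\delta}{\rho^2}\Big)\qquad(\lambda\in\mathbb R).$$

If $\lambda^2\le\rho$, then $|\sigma_j(\lambda)|^2\le\rho+1\le4$. Hence the polynomial $G(\sigma_j(\lambda))$, which has degree at most $2s$, has Frobenius norm $\lesssim\sqrt\kappa\,\delta$ on this interval. Applying (F1) to its coefficient of $\lambda^2$ yields

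$$\Big\|G_1+\frac{H(z,\delta)}{\rho^2}\Big\|_F\lesssim\frac{\sqrt\kappa\,\delta}\rho,\qquad\Big\|G_2+\frac{H(z,-\delta)}{\rho^2}\Big\|_F\lesssim\frac{\sqrt\kappa\,\delta}\rho .$$

Taking the difference and the sum, and using (7), we obtain

$$\|G_1-G_2\|_F\lesssim\frac\delta\rho,\qquad\|G_1+G_2\|_F\lesssim\frac{\sqrt\kappa\,\delta+|z|}\rho.\tag{8}$$

The first inequality proves (a).

For (b), we first show that $\|G_1\|_F\gtrsim1$ when $\kappa$ is small. Restrict $X$ and $Y$ to the real $a$-axis. By (F2),

$$X(\lambda,0,0)=Q(\lambda)^TQ(\lambda),\qquad Y(\mu,0,0)=P(\mu)P(\mu)^T,$$

where $Q(\lambda)=\sum_iQ_i\lambda^i$ and $P(\mu)=\sum_jP_j\mu^j$ have degree at most $s/2$. By (5) and (F1), $\|Q_i\|\lesssim1$ and $\|P_j\|_F\lesssim1$. Put $g_{ij}=Q_iP_j$. Then $\|g_{ij}\|_F\lesssim1$, and (4) gives

$$\bigg|\Big\|\sum_{i,j}g_{ij}\lambda^i\mu^j\Big\|_F^2-(\lambda-\mu)^4\bigg|\le\kappa\qquad(|\lambda|,|\mu|\le2).\tag{9}$$

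Since $X_{(1)}=Q_0^TQ_2+Q_1^TQ_1+Q_2^TQ_0$, we also have

$$P_2\bullet(X_{(1)}P_0)=g_{02}\bullet g_{20}+g_{12}\bullet g_{10}+g_{22}\bullet g_{00}.\tag{10}$$

We claim that the right side of (10) is at least $1/2$ when $\kappa$ is below a threshold depending only on $s$. Both (9) and this expression depend only on the Gram matrix of the $g_{ij}$. That matrix has the fixed order $(s/2+1)^2$ and bounded entries.

If the claim failed for a sequence $\kappa\to0$, a subsequence of these Gram matrices would converge. The limit would be the Gram matrix of Euclidean vectors $g_{ij}$ for which the right side of (10) is at most $1/2$ and

$$\Big|\sum_{i,j} g_{ij}\lambda^i\mu^j\Big|^2=(\lambda-\mu)^4$$

identically. A real polynomial whose absolute value is at most $(\lambda-\mu)^2$ on $\mathbb R^2$ is a constant multiple of $(\lambda-\mu)^2$. Therefore $\sum g_{ij}\lambda^i\mu^j=(\lambda-\mu)^2e$ for a unit vector $e$. This gives $g_{00}=g_{10}=0$ and $g_{20}=g_{02}=e$, so the right side of (10) equals one. The contradiction proves the claim.

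Now $\|G_1\|_F=\|X_{(1)}P_0\|_F$, because $P_0P_0^T=Y(0)$. The claim and $\|P_2\|_F\lesssim1$ therefore give $\|G_1\|_F\gtrsim1$. If $|z|\le\kappa\delta$, then $\|G_1+G_2\|_F\lesssim\sqrt\kappa$ by (8). Finally,

$$\sqrt K\ge2\|G_1\|_F-\|G_1+G_2\|_F ,$$

so (b) holds for all sufficiently small $\kappa$. ∎

The matrix $\Psi(X)$ is computed from $X$ alone, and $K$ is linear in $Y(0)$. These two features will allow us to count the variables of a relaxation.

## 5 A factorization approach

Fix $n\ge1$ and an even integer $s\ge6$, and let $\kappa$ and $\Lambda$ be as in Lemma 4.1. From now on, the constants hidden in $\lesssim$ and $\gtrsim$ depend only on $n$ and $s$.

### 5.1 The bilinear matrix inequality

Put

$$q=2s+7,\qquad T=[-2,q+2]^6,\qquad W=T\times J^q\times J^q,$$

and write $w=(t,p,p')\in\mathbb R^6\times\mathbb R^q\times\mathbb R^q$. For each monomial $w^\alpha$ of degree at most four, introduce real variables $y_\alpha$, $y^i_\alpha$ and $y^{ij}_\alpha$ $(1\le i,j\le n)$, except that $y_0$ is the constant $1$. Let $\zeta$ be one more variable.

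Let $M(y)=(y_{\alpha+\beta})_{|\alpha|,|\beta|\le2}$ be the moment matrix, and let $\omega_0=1+\max_{w\in W}\sum_{|\alpha|\le2}w^{2\alpha}$. We define $C_{n,s}$ by $x\in B$ and

$$\begin{gathered}M(y)\succeq O,\qquad\operatorname{tr}M(y)\le\omega_0,\qquad\zeta\le1,\\ -\zeta\le y^i_\alpha-x_iy_\alpha\le\zeta,\qquad-\zeta\le y^{ij}_\alpha-x_jy^i_\alpha\le\zeta\qquad\text{for all }\alpha,i,j.\end{gathered}\tag{11}$$

This is a block diagonal BMI with the $n$ complicating variables $x$. Its order and its number of variables are $O(n^2s^4)$. The region $C_{n,s}$ is compact. For each fixed $x$, the resulting LMI is strictly feasible: take the moments of the uniform distribution on $W$, the exact products for $y^i_\alpha$ and $y^{ij}_\alpha$, and $\zeta=1/2$.

Each $(x,w)\in B\times W$ gives a point $P(x,w)\in C_{n,s}$ with

$$y_\alpha=w^\alpha,\qquad y_\alpha^i=x_iw^\alpha,\qquad y_\alpha^{ij}=x_ix_jw^\alpha,\qquad\zeta=0.$$

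Let $F(x,w)$ be a polynomial of degree at most two in $x$ and at most four in $w$. Suppose that $F(x,\cdot)$ is a sum of squares for every $x\in B$. Replace its monomials by the corresponding variables and add $2\|F\|_1\zeta$, where $\|F\|_1$ is the sum of the absolute values of its coefficients. This gives an affine function $l_F$ with

$$l_F(P(x,w))=F(x,w).$$

Moreover, $l_F\ge0$ on $C_{n,s}$. Indeed, (11) implies $|y^i_\alpha-x_iy_\alpha|\le\zeta$ and $|y^{ij}_\alpha-x_ix_jy_\alpha|\le2\zeta$. So $l_F$ is at least the number obtained from $F(x,\cdot)$ by substituting $y_\alpha$ for $w^\alpha$. That number is nonnegative because $M(y)\succeq O$.

### 5.2 Averaging leading to polynomial matrices

The matrices in Lemma 2.1 need not even be continuous. We make them smooth by averaging over random affine subspaces. The next lemma is the standard $L^2$ estimate for such averages; compare [9]. Its use here is a continuous analogue of the inner product extractor of [7].

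For positive integers $d$ and $m$ and a function $\phi$ on $\mathbb R^d$, put

$$\mathcal E_m(\phi)=\int_{\mathbb R^d}\max\{1,|\xi|_\infty\}^m\,|\hat\phi(\xi)|^2\,d\xi .$$

**Lemma 5.1.** *Let $\phi$ on $\mathbb R^d\times J^m$ and $\psi$ on $\mathbb R^d\times J^{d\times m}$ be bounded Borel functions with bounded supports. Define*

$$\phi_\Theta(\tau)=\int_{J^m}\phi(\tau+\Theta p,p)\,dp,\qquad\psi_p(\sigma)=\int_{J^{d\times m}}\psi(\sigma+\Theta p,\Theta)\,d\Theta .$$

*Then*

$$\int_{J^{d\times m}}\mathcal E_m(\phi_\Theta)\,d\Theta\le\|\phi\|^2_{L^2},\qquad\int_{J^m}\mathcal E_m(\psi_p)\,dp\le\|\psi\|_{L^2}^2.$$

*Proof:* Let $T_\xi:L^2(J^m)\to L^2(J^{d\times m})$ be the integral operator with kernel $\exp(2\pi i\,\xi^T\Theta p)$. Its norm is at most one.

If $\Theta$ is uniformly distributed and $\xi\ne0$, the $m$ components of $\Theta^T\xi$ are independent, and each has density at most $1/|\xi|_\infty$. Plancherel's theorem therefore gives $\|T_\xi\|^2\le|\xi|_\infty^{-m}$.

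The function $\Theta\mapsto\hat\phi_\Theta(\xi)$ is obtained by applying $T_\xi$ to the Fourier transform of $\phi$ in its first argument. Likewise, $p\mapsto\hat\psi_p(\xi)$ is obtained from that of $\psi$ by the transpose of $T_\xi$, which has the same norm. Integrating over $\xi$ and using Plancherel's theorem again proves both inequalities. ∎

Let $U$ be the set of real affine maps $u:\mathbb R^n\to\mathbb C$ with $|u|\le2$ on $B$. Put $\beta=1/(16n)$.

**Lemma 5.2.** *There is $\gamma\ge1$, depending only on $n$ and $s$, with the following property. Suppose that $C_{n,s}$ has an $\epsilon$-relaxation with $N$ variables and order $k$, where $0<\epsilon\le1$, and that*

$$\delta:=\gamma\,\epsilon^{1/2}(k/\epsilon)^{2/s}\le1.\tag{12}$$

*Let $\mu$ and $\mu'$ be Borel probability measures on $B$ and $U$. Then there are Borel sets $B_0\subset B$ and $U_0\subset U$, each of measure at least $1-\beta$, and Borel families $\Phi_x,\Psi_u\in\mathcal S^{k'}_+$ with $k'\le k+1$, such that the following hold for $x\in B_0$ and $u\in U_0$:*

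*(a) $0\le\Psi_u\bullet\Phi_x\le\Lambda\delta^2/(|u(x)|^2+\delta^2)$;*

*(b) $\Psi_u\bullet\Phi_x\ge\kappa$ if $|u(x)|\le\kappa\delta$;*

*(c) the matrices $\Phi_x$ are bounded and span a space of dimension at most $N+1$.*

*Proof:* Put $r=(\epsilon/k)^{1/s}\le1$. All constants below are uniform in $\delta\in(0,1]$, so we may fix $\gamma$ at the end. For $u\in U$, $t'\in T$ and $\Theta,\Theta'\in J^{6\times q}$, consider

$$F(x,w)=f_{ru(x),\,r\delta}\big((t'-\Theta'p')-(t-\Theta p)\big).$$

By (1) and (2), this is a polynomial of the kind described in Section 5.1, and $\|F\|_1\lesssim1$. Thus all the functions $l_F$ lie in $\mathcal L_\omega$ for some $\omega$ depending only on $n$ and $s$. Lemma 2.1 gives positive semidefinite matrices with

$$Z(u,\Theta,t',\Theta')\bullet Y(x,t,p,p')=F(x,w)+\omega\epsilon,\qquad\operatorname{tr}Z\lesssim1,\qquad\operatorname{tr}Y\lesssim k,$$

for $(x,w)\in B\times W$. Extend $Y$ by zero to $t\notin T$, and $Z$ by zero to $t'\notin T$.

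*Averaging.* For fixed $\Theta$ and $p'$, define

$$X_u(\sigma)=\int_{J^{6\times q}}Z(u,\Theta,\sigma+\Theta'p',\Theta')\,d\Theta',\qquad Y_x(\tau)=\int_{J^q}Y(x,\tau+\Theta p,p,p')\,dp .$$

These matrices are positive semidefinite on all of $\mathbb R^6$ and satisfy the same trace bounds as $Z$ and $Y$. If $\sigma,\tau\in[-2,2]^6$, then $\sigma+\Theta'p'$ and $\tau+\Theta p$ lie in $T$. Hence

$$X_u(\sigma)\bullet Y_x(\tau)=f_{ru(x),r\delta}(\sigma-\tau)+\omega\epsilon\qquad(\sigma,\tau\in[-2,2]^6).\tag{13}$$

Apply Lemma 5.1 to each entry, with $d=6$ and $m=q$. For a matrix function, let $\mathcal E_q$ denote the sum over its entries. The mean of $\mathcal E_q(Y_x)$ over $\Theta$ is $\lesssim k^2$ for all $x$ and $p'$. The mean of $\mathcal E_q(X_u)$ over $p'$ is $\lesssim1$ for all $u$ and $\Theta$. We can therefore fix one pair $(\Theta,p')$ with

$$\int\mathcal E_q(X_u)\,d\mu'(u)+k^{-2}\int\mathcal E_q(Y_x)\,d\mu(x)\lesssim1.$$

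Markov's inequality gives sets $U_0$ and $B_0$, of measure at least $1-\beta$, on which $\mathcal E_q(X_u)\lesssim1$ and $\mathcal E_q(Y_x)\lesssim k^2$.

Since $q>2s+6$, the function $(1+|\xi|)^{2s}\max\{1,|\xi|_\infty\}^{-q}$ is integrable on $\mathbb R^6$. By the Cauchy–Schwarz inequality and Fourier inversion, $X_u$ and $Y_x$ agree almost everywhere with $C^s$ functions when $u\in U_0$ and $x\in B_0$. The derivatives of these functions up to order $s$ have Frobenius norms $\lesssim1$ and $\lesssim k$, respectively, on all of $\mathbb R^6$.

We replace $X_u$ and $Y_x$ by these representatives. Their derivatives are given by Fourier integrals and are Borel in $u$ and $x$. Positive semidefiniteness, the trace bounds and (13) persist by continuity. Also, every $Y_x(\tau)$ lies in the span of the values of $Y$.

*Polynomial approximation.* Let $\widetilde X_u(\sigma)$ be the Taylor polynomial of $X_u(r\sigma)$ of degree $s-1$ at the origin, plus $2c_0r^s|\sigma|^sI$. Define $\widetilde Y_x(\tau)$ in the same way from $Y_x(r\tau)$, adding $2c_0kr^s|\tau|^sI$. Since $s$ is even, these are polynomial matrices of degree $s$. For a sufficiently large constant $c_0$, Taylor's theorem gives

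$$\begin{aligned}c_0r^s|\sigma|^sI&\preceq\widetilde X_u(\sigma)-X_u(r\sigma)\preceq3c_0r^s|\sigma|^sI,\\ c_0kr^s|\tau|^sI&\preceq\widetilde Y_x(\tau)-Y_x(r\tau)\preceq3c_0kr^s|\tau|^sI\end{aligned}$$

on all of $\mathbb R^6$. In particular, both polynomial matrices are positive semidefinite, and $\widetilde X_u(\sigma)$ is positive definite for $\sigma\ne0$. For $|\sigma|,|\tau|\le2$, the trace bounds give

$$0\le\widetilde X_u(\sigma)\bullet\widetilde Y_x(\tau)-X_u(r\sigma)\bullet Y_x(r\tau)\lesssim kr^s+k^2r^{2s}\lesssim\epsilon .$$

Together with (3) and (13), this yields

$$\big|r^{-4}\widetilde X_u(\sigma)\bullet\widetilde Y_x(\tau)-f_{u(x),\delta}(\sigma-\tau)\big|\lesssim\epsilon r^{-4}=\delta^2/\gamma^2 .$$

Choose $\gamma$ so large that (4) holds. Put $\Psi_u=\Psi(r^{-4}\widetilde X_u)$ and $\Phi_x=\widetilde Y_x(0)=Y_x(0)$. Lemma 4.1 gives (a) and (b), and Lemma 2.1 gives (c). ∎

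### 5.3 Counting the peaks

**Theorem 5.3.** *Let $n\ge1$, let $s\ge6$ be even, and let $0<\epsilon\le1$. Every $\epsilon$-relaxation of $C_{n,s}$ with $N$ variables and order $k$ satisfies*

$$\min\{N+1,(k+1)^2\}\gtrsim\epsilon^{-n/2}(\epsilon/k)^{2n/s}.\tag{14}$$

*If $n\le2$, it also satisfies*

$$k\log(2/\epsilon)\gtrsim\epsilon^{-n/2}(\epsilon/k)^{2n/s}.\tag{15}$$

*The constants depend only on $n$ and $s$.*

*Proof:* Define $\delta$ as in (12). The right sides of (14) and (15) equal $\gamma^n\delta^{-n}$. There is nothing to prove if $\delta>1$, so assume that $\delta\le1$.

For (14), we place the peaks along hyperplanes. Put $h=1/(4n)$ and write $x=(x',x_n)$. Let $\mu$ be the uniform distribution on $[0,h]^{n-1}\times[-1/2,1/2]\subset B$. Let $\mu'$ be the distribution of the map

$$u(x)=x_n-\theta^Tx'-\theta_0,\qquad(\theta,\theta_0)\text{ uniform on }[0,h]^{n-1}\times[0,h].$$

These maps belong to $U$. Apply Lemma 5.2, and put $K_u(x)=\Psi_u\bullet\Phi_x$ on $U_0\times B_0$ and $K_u(x)=0$ elsewhere. All the functions $K_u$ lie in a subspace $\mathcal H\subset L^2(\mu)$ spanned by bounded functions, with

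$$\dim\mathcal H\le\min\{N+1,(k+1)^2\}.$$

Integrating (a) over $x_n$ gives

$$\int K_u\,d\mu\le\pi\Lambda\delta,\qquad\int K_u^2\,d\mu\le\pi\Lambda^2\delta.\tag{16}$$

Let $\chi$ be the indicator function of $[-\kappa\delta,\kappa\delta]$. We have $0\le\theta^Tx'+\theta_0\le5/16$ and $\kappa\delta\le1/8$. Hence $\int\chi(u(x))\,d\mu(x)=2\kappa\delta$ for each of our maps $u$. For each $x$, integration over $\theta_0$ gives $\int\chi(u(x))\,d\mu'(u)\le2\kappa\delta/h$. By (b),

$$\iint K_u(x)\chi(u(x))\,d\mu\,d\mu'\ge2\kappa^2\delta\,(1-\beta-\beta/h)\ge\kappa^2\delta .$$

Put $L=\kappa/(8\pi\Lambda\delta)$. Split $\chi=\chi_0+\chi_1$, where $\hat\chi_0$ equals $\hat\chi$ on $[-L,L]$ and vanishes elsewhere. Since $|\hat\chi|\le2\kappa\delta$, we have $|\chi_0|\le4\kappa\delta L$. By (16), the contribution of $\chi_0$ to the last integral is at most $\kappa^2\delta/2$ in absolute value. Thus

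$$\iint K_u(x)\chi_1(u(x))\,d\mu\,d\mu'\ge\kappa^2\delta/2.\tag{17}$$

Next let $\phi\in\mathcal H$ have norm one in $L^2(\mu)$, and extend it by zero outside the support of $\mu$. With $\phi_\theta(t)=\int\phi(x',t+\theta^Tx')\,dx'$, we have

$$\langle\phi,\chi_1\circ u\rangle_{L^2(\mu)}=h^{1-n}\int\phi_\theta(t)\chi_1(t-\theta_0)\,dt .$$

We use Plancherel's theorem in $\theta_0$, followed by Lemma 5.1 with $d=1$ and $m=n-1$. This gives

$$\int\langle\phi,\chi_1\circ u\rangle^2\,d\mu'\lesssim\delta^2\int_{J^{n-1}}\int_{|\xi|>L}|\hat\phi_\theta(\xi)|^2\,d\xi\,d\theta\lesssim\delta^2L^{1-n}\lesssim\delta^{n+1}.\tag{18}$$

For $n=1$ there is no $\theta$, and (18) follows from Plancherel's theorem alone.

Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Summing (18) over an orthonormal basis of $\mathcal H$ gives

$$\int\|\Pi(\chi_1\circ u)\|_{L^2(\mu)}^2\,d\mu'\lesssim\delta^{n+1}\dim\mathcal H .$$

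Since $K_u\in\mathcal H$, we may replace $\chi_1\circ u$ by its projection in (17). The Cauchy–Schwarz inequality and (16) then give

$$\delta^2\lesssim\delta\cdot\delta^{n+1}\dim\mathcal H.$$

Hence $\dim\mathcal H\gtrsim\delta^{-n}$, which is (14).

For (15), we place the peaks at points and use a standard trace bound for positive semidefinite factorizations; compare [20]. Regard $\mathbb R^n$ as a subspace of $\mathbb C$. Let $\Gamma=\delta\mathbb Z^n\cap B$, and put $u_c(x)=x-c$ for $c\in\Gamma$. Apply Lemma 5.2 to the uniform distributions on $\Gamma$ and on these maps. The set $\Gamma_0$ of points $c\in\Gamma$ with $c\in B_0$ and $u_c\in U_0$ has cardinality at least $|\Gamma|/2\gtrsim\delta^{-n}$.

Compress all matrices to the range of $\sum_{c\in\Gamma_0}\Psi_{u_c}$. Normalize this sum to $I$ by a congruence, applying the inverse congruence to the $\Phi_x$. For $x\in\Gamma_0$, (a) and $n\le2$ give

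$$\operatorname{tr}\Phi_x=\sum_{c\in\Gamma_0}\Psi_{u_c}\bullet\Phi_x\le\sum_{j\in\mathbb Z^n,\ |j|\le2/\delta}\frac\Lambda{1+|j|^2}\lesssim\log(2/\delta).$$

By (b),

$$\kappa|\Gamma_0|\le\sum_{c\in\Gamma_0}\operatorname{tr}\Psi_{u_c}\cdot\operatorname{tr}\Phi_c\lesssim(k+1)\log(2/\delta).$$

Since $\delta\ge\epsilon$, this proves (15). ∎

### 5.4 The optimal exponent

Let $\operatorname{size}(C,\epsilon)$ be the least size of an $\epsilon$-relaxation of $C$.

**Corollary 5.4.** *For $n\ge1$, even $s\ge6$ and $0<\epsilon\le1$,*

$$\operatorname{size}(C_{n,s},\epsilon)\gtrsim\epsilon^{-e(n,s)},\qquad e(n,s)=\frac n2\cdot\frac{s-4}{s+2n}.$$

*Consequently,*

$$\sup_C\ \liminf_{\epsilon\to0}\frac{\log\operatorname{size}(C,\epsilon)}{\log(1/\epsilon)}=\sup_C\ \limsup_{\epsilon\to0}\frac{\log\operatorname{size}(C,\epsilon)}{\log(1/\epsilon)}=\frac n2,$$

*where $C$ ranges over the compact feasible regions of problems $P_0$ with $n$ complicating variables. The value is the same if only BMIs that are strictly feasible for every $x\in B$ are allowed. For $n\le2$, it is also the same if size is replaced by order.*

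*Proof:* Both $N+1$ and $k$ are at most $N+k$. So (14) gives

$$(N+k)^{1+2n/s}\gtrsim\epsilon^{-n/2+2n/s},$$

which is the first assertion. Let $s\to\infty$ and combine this with Theorem 3.2. For the last assertion, use (15) in place of (14). ∎

**Corollary 5.5.** *Let $n\ge1$ and $s=2n^2+2n+2$. Then $\operatorname{conv}C_{n,s}$ is not an affine image of $\operatorname{conv}C'$ for any compact feasible region $C'$ of a problem $P_0$ with fewer than $n$ complicating variables.*

*Proof:* Suppose that it is such an image. An affine map multiplies distances by at most a constant. Theorem 3.2, applied to $C'$, therefore gives $\operatorname{size}(C_{n,s},\epsilon)=O(\epsilon^{-(n-1)/2})$. If $C'$ has no complicating variables, it is already described by an LMI and the same bound holds.

On the other hand, $s>2n^2+2n$ is equivalent to $e(n,s)>(n-1)/2$. This contradicts Corollary 5.4. ∎

## 6 Concluding discussions

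We have shown that the worst-case size exponent for SDP relaxations of polynomial SDPs with compact feasible regions is half the number of complicating variables. No choice of polynomial basis, sparse support or auxiliary variables gives a smaller exponent for the whole class. The lower bound concerns a single relaxation that serves all linear objective functions, as those of [18] do. It does not apply to methods, such as branch-and-bound, that adapt the relaxation to the objective function.

The proof of Theorem 3.2 also applies to the polynomial conic problems suggested at the end of [18]. The positive semidefinite cone may be replaced by any closed convex semialgebraic cone, and $R_0$ then uses $O(\epsilon^{-n/2})$ copies of that cone. The sample points depend on the constraint, and we have not estimated the constants or the cost of finding the points.

The matrix structure matters for the lower bound. If $n=1$ and $A$ is diagonal, then $\operatorname{conv}C$ is the convex hull of the points $(x,y)$ for which $y$ is a vertex of $C_x$. These form a semialgebraic set of dimension at most one, so an exact SDP representation exists by [21]. With one additional block that is not diagonal, as in (11), the exponent can be arbitrarily close to $1/2$.

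Two questions remain open here. First, we do not know whether the supremum in Corollary 5.4 is attained by a single problem. Second, for $n\ge3$, Theorem 3.2 and (14) only place the worst-case exponent of the order $k$ alone between $n/4$ and $n/2$.
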